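\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\title{Dual Learning: A Short Proof of the Accuracy Formula and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual learning trains two translators so that a round trip preserves the meaning of a sentence. The main theorem of Zhao, Xia, Qin, Xia and Liu is a formula for the accuracy of the trained translator. We derive it in a few lines by reading it as a weighted average of the probabilities of two nested events. The original proof uses two conventions that its statement omits, and we show that the statement is false without them. Our proof gives the original formula under these conventions, and the exact correction when they are dropped. The same argument handles multi-step dual learning, where it also repairs two algebraic errors.
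\end{abstract}

\section{INTRODUCTION}

A translator from one language to another has a natural partner, the translator in the opposite direction. Dual learning \citep{He16} trains the two together, rewarding them when a sentence survives the trip out and back. This reward needs no reference translation, so it can be computed from monolingual text.

A successful round trip does not certify a correct translation, since the second translator may undo a mistake of the first. \citet{Zhao20} introduced a probabilistic model of this effect. Their main result (their Theorem~1) expresses the accuracy after training as a polynomial in five parameters, obtained by computing the probabilities of three cases, expanding, and regrouping. We address two questions:

{\em
\begin{itemize}
\item Can the formula be read off directly, without this calculation?
\item Exactly when is it equal to the accuracy?
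\end{itemize}}

\subsection{OUR CONTRIBUTIONS}

\paragraph{A short proof.} The formula is
\[
(1-\alpha)\Pr(\text{both translations are correct})+\alpha\Pr(\text{no cancellation of errors occurs}),
\]
where $\alpha$ is the fraction of failed round trips that training repairs correctly. The reason is that the two events differ precisely by the failed round trips (Theorem~\ref{thm:dual}).

\paragraph{The exact statement.} Taken literally, the original theorem is false (Section~\ref{sec:ex}), so it cannot be proved in that form. Its proof relies on two conventions, (C1) and (C2) below. We prove an identity under the stated assumption alone. It reduces to the original formula under (C1) and (C2), with no restriction on the parameters, and it gives a necessary and sufficient condition for the literal conclusion.

\paragraph{Multi-step dual learning.} The same weighted average gives the formula for three languages, with its dependence terms corrected (Theorem~\ref{thm:cycle}). The conditions for improvement in both settings follow from one application of Bayes' rule (Corollary~\ref{cor:help}).

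\subsection{RELATED WORK}

The closest work is \citet{Zhao20}, and we know of no other proof of their theorem. The model, the parameters and the split according to reconstruction are theirs. A weighted average equivalent to ours, without the correction term, also appears at the end of their three-language proof. Our change is to start from it and to recognize the terms of the formula as probabilities of events. All our comments refer to the arXiv version of May 2020; we have not compared it with the proceedings text.

\citet{Galanti18} observed that inserting a permutation and its inverse between two translators preserves reconstruction while changing the translation. One of our counterexamples is an instance of their construction. \citet{Moriakov20} describe the corresponding symmetry of the exact solutions of CycleGAN. \citet{Xu20} study a training objective that unifies dual learning and iterative back-translation, whereas the results here do not depend on an objective. Relating consistency to correctness by Bayes' rule is a familiar idea; see \citet{Marcu26} for a recent use in classification.

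\section{PRELIMINARIES}

We use the model of \citet{Zhao20}. Each language space $S_i$ is a set of sentences, partitioned into clusters of equal meaning. Write $m(x)$ for the meaning of a sentence $x$ in any language. The cluster $C(x)$ and the oracle translation $T^*_{ij}(x)$ of $x\in S_i$ consist of the sentences with meaning $m(x)$ in $S_i$ and in $S_j$, respectively. A translator is a map $T:S_i\to S_j$. It is \emph{correct} at $x$ if $T(x)\in T^*_{ij}(x)$, that is, if $m(T(x))=m(x)$.

All probabilities refer to a sentence $x$ drawn from a fixed distribution on $S_1$. Events are thus subsets of $S_1$, and $\overline E$ denotes the complement of $E$. We use the four events of Table~\ref{tab:not}.

\begin{table}[h]
\centering
\caption{Notations}\label{tab:not}
\begin{tabular}{lcc}
\toprule
 & before training & after training\\
\midrule
the translator from $S_1$ to $S_2$ is correct at $x$ & $A$ & $A'$\\
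$x$ is reconstructed: its round trip ends in $C(x)$ & $R$ & $R'$\\
\bottomrule
\end{tabular}
\end{table}

\section{THEORETICAL STUDY OF DUAL LEARNING}\label{sec:dual}

Training replaces the vanilla translators $T_{12},T_{21}$ by $T^d_{12},T^d_{21}$. The quantity of interest is $p^d_{12}=\Pr(A')$. Let $m_0,m_1,m_2$ be the meanings of $x$, $T_{12}(x)$ and $T_{21}(T_{12}(x))$. Then
\[
A=\{m_0=m_1\},\qquad R=\{m_0=m_2\},
\]
and $B=\{m_1=m_2\}$ is the event that the backward step is correct. Put $p_{12}=\Pr(A)$ and $p^r_{21}=\Pr(B)$. The \emph{alignment event}, in which both steps are wrong and yet $x$ is reconstructed, is $\{m_0=m_2\neq m_1\}=R\setminus A$. The parameters $\lambda,\delta,\alpha$ of \citet{Zhao20} are defined by
\begin{align}
\Pr(A\cap B)&=p_{12}p^r_{21}+\lambda,\label{eq:lambda}\\
\Pr(R\setminus A)&=\delta\Pr(\overline{A\cup B}),\label{eq:delta}\\
\Pr(A'\cap R'\cap\overline R)&=\alpha\Pr(\overline R).\label{eq:alpha}
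\end{align}
(They write $\Pr(\overline{A\cup B})$ as $(1-p_{12})(1-p^r_{21})+\lambda$.) If the probability on the right of \eqref{eq:delta} or \eqref{eq:alpha} is zero, the parameter may have any value in $[0,1]$. Their one stated assumption is the following.

\begin{assum}\label{as:rec}
Training preserves reconstruction: $R\subseteq R'$.
\end{assum}

The last step of their proof also uses two conventions.
\begin{itemize}
\item[(C1)] On $R$, training does not change the mass of correct translations.
\item[(C2)] Accuracy after training is measured by $\Pr(A'\cap R')$, in place of $\Pr(A')$.
\end{itemize}
We assume neither, and record what each neglects:
\[
\kappa=\Pr(A'\cap R)-\Pr(A\cap R),\qquad \varepsilon=\Pr(A'\setminus R').
\]

\begin{thm}\label{thm:dual}
Let $S_1,S_2$ be any language spaces, let Assumption~\ref{as:rec} hold, and put
\[
F=(1-\alpha)(p_{12}p^r_{21}+\lambda)+\alpha\delta(p_{12}+p^r_{21}-p_{12}p^r_{21}-\lambda)+\alpha(1-\delta).
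\]
Then $\Pr(A'\cap R')=F+\kappa$ and $p^d_{12}=F+\kappa+\varepsilon$. In particular, under (C1) and (C2) the accuracy of $T^d_{12}$ is $F$.
\end{thm}

\begin{proof}
Let $L=A\cap R$ and let $U$ be the disjoint union $L\cup\overline R$. The event $A'\cap R'$ has mass $\Pr(L)+\kappa$ inside $R$, because $R\subseteq R'$, and mass $\alpha(\Pr(U)-\Pr(L))$ outside $R$, by \eqref{eq:alpha}. Hence
\begin{equation}\label{eq:key}
\Pr(A'\cap R')=(1-\alpha)\Pr(L)+\alpha\Pr(U)+\kappa.
\end{equation}
Now $L=\{m_0=m_1=m_2\}=A\cap B$, and $U$ is the complement of $R\setminus A$, so \eqref{eq:delta} says that
\[
\Pr(U)=\delta\Pr(A\cup B)+(1-\delta).
\]
By \eqref{eq:lambda} and inclusion--exclusion, the right side of \eqref{eq:key} is $F+\kappa$, term by term. Adding $\varepsilon$ gives $\Pr(A')$.
\end{proof}

\paragraph{Relation to the original statement.} \citet{Zhao20} state that $p^d_{12}=F$ under Assumption~\ref{as:rec}. By Theorem~\ref{thm:dual}, this holds if and only if $\kappa+\varepsilon=0$. The identity displayed at the end of their proof, $\Pr(A'\cap R')=F$, holds if and only if (C1) does, so (C1) cannot be weakened. Since $\varepsilon\ge0$, the lower bound $p^d_{12}\ge F$ needs only $\kappa\ge0$.

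\paragraph{Relation to the original proof.} We do not tabulate the joint distribution of the two steps, evaluate $\Pr(\overline R)$ in terms of the parameters, or expand and regroup a polynomial. The original proof is itself short, so the saving in length is modest here. It is larger in the corollary below and in Section~\ref{sec:cycle}, because \eqref{eq:key} holds for any four events with $R\subseteq R'$.

\paragraph{When dual learning helps.} Let $\beta$ and $\gamma$ be the conditional probabilities of $R'\setminus A'$ and $\overline{R'}$ given $\overline R$, so that $\alpha+\beta+\gamma=1$. (If $\Pr(\overline R)=0$, take any nonnegative values with this sum.) To compare accuracies, \citet{Zhao20} suppose that $\alpha$ and $\beta$ are proportional to $\Pr(A\cap R)$ and $\Pr(R\setminus A)$. For $\Pr(R)>0$ this means
\begin{equation}\label{eq:prop}
\alpha=(1-\gamma)\Pr(A\mid R).
\end{equation}

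\begin{cor}\label{cor:help}
Suppose that $\Pr(R)>0$ and that Assumption~\ref{as:rec}, (C1) and \eqref{eq:prop} hold. Then
\[
\Pr(A'\cap R')=\bigl(1-\gamma\Pr(\overline R)\bigr)\Pr(A\mid R).
\]
If also $\gamma=0$ and $0<\Pr(A)<1$, then $\Pr(A')>\Pr(A)$ if and only if $\Pr(R\mid A)>\Pr(R\mid\overline A)$.
\end{cor}

\begin{proof}
The event $A'$ takes up the fraction $\Pr(A\mid R)$ of the mass of $R$, by (C1), and of $R'\setminus R$, by \eqref{eq:prop}. So it takes up that fraction of $R'$, whose mass is $1-\gamma\Pr(\overline R)$. If $\gamma=0$, then $\Pr(R')=1$, and Bayes' rule gives $\Pr(A')/\Pr(A)=\Pr(R\mid A)/\Pr(R)$. The claim follows because $\Pr(R)$ is an average of $\Pr(R\mid A)$ and $\Pr(R\mid\overline A)$ with positive weights.
\end{proof}

For $\lambda=0$ the two conditional probabilities are $p^r_{21}$ and $\delta(1-p^r_{21})$. This recovers their threshold $p^r_{21}>\delta/(1+\delta)$.

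\section{EXTENSION: MULTI-STEP DUAL LEARNING}\label{sec:cycle}

Multi-step dual learning uses the longer round trip $S_1\to S_2\to S_3\to S_1$. It starts from translators $T^d_{12},T^d_{23},T^d_{31}$ and produces $T^m_{12},T^m_{23},T^m_{31}$. The events of Table~\ref{tab:not}, Assumption~\ref{as:rec}, $\kappa$ and $\varepsilon$ now refer to this trip. We write $\alpha'$ for the parameter in \eqref{eq:alpha} and $q^m_{12}$ for $\Pr(A')$.

\subsection{THEORETICAL ANALYSIS}

Let $Z=(Z_{12},Z_{23},Z_{31})$ indicate which steps of the trip preserve meaning before this training, and let $q_{ij}=\mathbb E Z_{ij}$. In the model of \citet{Zhao20}, each pair of these indicators has covariance $\lambda_1$, and $\mathbb E[Z_{12}Z_{23}Z_{31}]=q_{12}q_{23}q_{31}+\lambda_2$.

A trip with no change of meaning reconstructs $x$, and a trip with exactly one change does not. For every pattern $z$ with at least two zeros, the model posits
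\begin{equation}\label{eq:delta3}
\Pr(R\cap\{Z=z\})=\delta\Pr(Z=z).
\end{equation}
This is how $\delta$ is used in their proof. Their definition nominally includes the patterns with one zero, for which reconstruction is impossible.

\begin{thm}\label{thm:cycle}
In this model, under Assumption~\ref{as:rec}, $q^m_{12}=(1-\alpha')\ell+\alpha'u+\kappa+\varepsilon$, where
\begin{align*}
\ell&=q_{12}q_{23}q_{31}+\delta q_{12}(1-q_{23})(1-q_{31})-2\delta\lambda_1+(1+\delta)\lambda_2,\\
u&=1-\delta(1-q_{12})(1-q_{23}q_{31})+\delta\lambda_1-\delta\lambda_2.
\end{align*}
\end{thm}

\begin{proof}
By \eqref{eq:key}, it suffices to show that $\Pr(L)=\ell$ and $\Pr(U)=u$, where $L=A\cap R$ and $U=\overline{R\setminus A}$. Since $A=\{Z_{12}=1\}$, the description of $R$ above gives
\begin{align*}
\Pr(L)&=\mathbb E\bigl[Z_{12}Z_{23}Z_{31}+\delta Z_{12}(1-Z_{23})(1-Z_{31})\bigr],\\
\Pr(U)&=\mathbb E\bigl[1-\delta(1-Z_{12})(1-Z_{23}Z_{31})\bigr].
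\end{align*}
By linearity, any multilinear polynomial $f$ satisfies $\mathbb Ef(Z)=f(q_{12},q_{23},q_{31})+s\lambda_1+t\lambda_2$, where $s$ is the sum of its quadratic coefficients and $t$ is its cubic coefficient. Here $(s,t)$ is $(-2\delta,1+\delta)$ and $(\delta,-\delta)$, respectively.
\end{proof}

\paragraph{Relation to the original statement.} Apart from $\kappa$ and $\varepsilon$, Theorem~2 of \citet{Zhao20} differs from ours in two places. It omits $-2\delta\lambda_1$ from $\ell$, and it multiplies the last two terms of $u$ by $1-q_{12}$. Neither difference matters when $\lambda_1=\lambda_2=0$, the case in which they compare the two methods.

\paragraph{When a third language helps.} The proof of Corollary~\ref{cor:help} does not depend on the length of the trip. Under its hypotheses, including $\gamma=0$, and with $\lambda_1=\lambda_2=0$, we therefore have $q^m_{12}>q_{12}$ exactly when
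\[
q_{23}q_{31}+\delta(1-q_{23})(1-q_{31})>\delta(1-q_{23}q_{31}).
\]
This is their condition $M<1$: their quantity $M$ is the likelihood ratio $\Pr(R\mid\overline A)/\Pr(R\mid A)$.

\section{COUNTEREXAMPLES}\label{sec:ex}

The examples below show that the corrections are needed. In each, every language is a copy of $\{1,\dots,n\}$, sentence $i$ has meaning $i$, and $x$ is uniform.

\paragraph{Dual learning.} Let $n=3$ and write a translator as its list of values. Take $T_{12}=(1,3,1)$ and $T_{21}=(1,2,2)$. The round trips are
\[
1\to1\to1,\qquad 2\to3\to2,\qquad 3\to1\to1.
\]
Thus $A=\{1\}$, $B=\{1,3\}$ and $R=\{1,2\}$. It follows that $p_{12}=1/3$, $p^r_{21}=2/3$, $\lambda=1/9$, $\delta=1$ and $F=(1+\alpha)/3$. Each pair in Table~\ref{tab:ex} reconstructs sentences $1$ and $2$, so Assumption~\ref{as:rec} holds, but $p^d_{12}\ne F$.

\begin{table}[h]
\centering
\caption{Three outcomes of training from the same vanilla translators.}\label{tab:ex}
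\begin{tabular}{ccccccc}
\toprule
$T^d_{12}$ & $T^d_{21}$ & $\alpha$ & $F$ & $\kappa$ & $\varepsilon$ & $p^d_{12}$\\
\midrule
$(1,2,3)$ & $(1,2,3)$ & $1$ & $2/3$ & $1/3$ & $0$ & $1$\\
$(2,1,3)$ & $(2,1,3)$ & $1$ & $2/3$ & $-1/3$ & $0$ & $1/3$\\
$(1,3,3)$ & $(1,2,2)$ & $0$ & $1/3$ & $0$ & $1/3$ & $2/3$\\
\bottomrule
\end{tabular}
\end{table}

The first row shows that the literal statement can fail even when training produces perfect translators. The second row is the first composed with a transposition, as in \citet{Galanti18}. These two rows agree in all of $p_{12},p^r_{21},\lambda,\delta,\alpha,\beta,\gamma$, and both have $R'=S_1$. So under Assumption~\ref{as:rec} alone, no formula in those parameters can give either $\Pr(A')$ or $\Pr(A'\cap R')$. The third row shows that $\varepsilon$ is needed even when (C1) holds.

\paragraph{Multi-step dual learning.} Let $n=10$, and let $\pi$ be a permutation with five fixed points, one $3$-cycle and one transposition. Let all three translators equal $\pi$, both before and after training. Then $Z_{12}=Z_{23}=Z_{31}$ is the indicator of the fixed points, so each $q_{ij}=1/2$, $\lambda_1=1/4$ and $\lambda_2=3/8$. Of the other five sentences, exactly those in the $3$-cycle are reconstructed, so \eqref{eq:delta3} holds with $\delta=3/5$. Also $\alpha'=\kappa=\varepsilon=0$. The accuracy is $1/2=\ell$, whereas the original formula gives $\ell+2\delta\lambda_1=4/5$.

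\section{CONCLUSIONS}

The accuracy formula of dual learning is a weighted average of the probabilities of two nested events, whose difference is the set of failed round trips. This observation proves the two-language formula and the corrected three-language formula by one argument. It also isolates what the formulas leave out: changes of correctness among sentences that were already reconstructed, and correct translations whose round trip still fails.

\end{document}
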